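\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PD}{\mathit{PD}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Likelihood Ratio of a Path Diagram\\
from the Maximum Likelihood Threshold On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drton, Fox, K\"aufl and Pouliot found the smallest sample size $d$ at
which the likelihood function of a Gaussian linear structural equation
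model is almost surely bounded. We quantify its supremum, for every path
diagram and every sample size $n\ge d$. The ratio of the maximal to the
true likelihood has a finite moment of order $\theta>0$ if and only if
$(1-\theta)n>d-1$. The expected likelihood ratio statistic is at most an
absolute constant times $k\log\{2cn/(n-d+1)\}$, where $k$ counts the
parameters and $c$ is the size of the largest bidirected component.
Divided by $n$, the same quantity bounds the risk of the maximum
likelihood estimator in R\'enyi divergence. No identifiability or
eigenvalue conditions are needed, and for fixed $n$ the number of
variables may be arbitrarily large. For digraphs, with or without
feedback loops, the bound has the optimal order $k$ once $n\ge2d$. In
general, neither the dependence on $n/(n-d+1)$ nor that on $c$ can be
dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear structural equation model describes a random vector
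$X=(X_1,\dots,X_p)^T$ as the solution of a system
$X=\Lambda^TX+\epsilon$. If $I-\Lambda$ is invertible and
$\epsilon\sim\mathcal N(0,\Omega)$, then $X$ is normal with covariance
matrix
\begin{equation}\label{eq:sigma}
  \Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}
Drton et al.\ (2019) showed that for sparse $\Lambda$ and $\Omega$ a
handful of observations can make the likelihood function bounded, however
large $p$ is. Boundedness alone leaves open whether the maximum overfits
the data to an extent that makes it useless. In this paper we show that
it does not. As soon as the likelihood ratio statistic is finite, its
mean is at most of the order of the number of parameters, up to a
logarithm of the threshold.

\subsection*{Background}

A \emph{mixed graph}, or \emph{path diagram}, $\G=(V,D,B)$ has vertex set
$V=\{1,\dots,p\}$, a set $D$ of directed edges $i\to j$ and a set $B$ of
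bidirected edges $i\leftrightarrow j$, always with $i\ne j$. Directed
cycles are allowed. If $B=\emptyset$, then $\G$ is a \emph{digraph}. The
model $\PD(\G)$ consists of the matrices~\eqref{eq:sigma} for which
$\Lambda$ is supported on $D$, the matrix $I-\Lambda$ is invertible, and
$\Omega$ is positive definite with off-diagonal support in $B$.

Let $C_1,\dots,C_l$ be the vertex sets of the connected components of
$(V,\emptyset,B)$. For $A\subseteq V$, let $\Pa(A)$ consist of the nodes
in $A$ and their parents. Three numbers will matter:
\[
  d=\max_j|\Pa(C_j)|,\qquad c=\max_j|C_j|,\qquad k=p+|D|+|B|.
\]
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the
Hilbert--Schmidt norm, and $\preceq$ for the positive semidefinite order.
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute
constants only.

\subsection*{Maximum likelihood threshold}

Let $X^{(1)},\dots,X^{(n)}$ be an independent sample from
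$\mathcal N(0,\Sigma_0)$, with $\Sigma_0$ positive definite. Put
$S_{0,n}=\frac1n\sum_sX^{(s)}(X^{(s)})^T$. Up to an additive constant and
the factor $n/2$, the log-likelihood function is
\[
  \ell(\Sigma)=-\log\det\Sigma-\tr(\Sigma^{-1}S_{0,n}).
\]
We study the \emph{likelihood ratio statistic}
\[
  W_n=n\sup_{\Sigma\in\PD(\G)}\{\ell(\Sigma)-\ell(\Sigma_0)\}.
\]
Thus $e^{W_n/2}$ is the ratio of the maximal to the true likelihood. The
following result identifies $d$ as the \emph{maximum likelihood
threshold} of $\G$.

\begin{theorem}[Drton et al., 2019]\label{thm:dfkp}
If $n\ge d$, then $W_n<\infty$ almost surely (a.s.). If $n<d$, then
$W_n=\infty$ a.s.
\end{theorem}

For a fixed graph and a regular point $\Sigma_0$ of the model, $W_n$ has
a chi-square limit (Wilks, 1938); other limits arise at singular points
(Drton, 2009). Finite-sample analogues of Wilks' theorem are known for
bounded contrasts (Boucheron and Massart, 2011) and for logistic
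regression (Chardon et al., 2026). General entropy methods (Birg\'e and
Massart, 1993; Wong and Shen, 1995) give rates in Hellinger distance,
which are informative only when $n$ exceeds the model dimension. The same
holds for the total variation bounds of Devroye et al.\ (2020) for
undirected graphs and of Bhattacharyya et al.\ (2022) for acyclic
digraphs. H\"utter and Rigollet (2020) treat cyclic models, using
interventional data and errors of unit variance. For an acyclic digraph,
the likelihood splits into linear regressions and $\E W_n$ can be
computed for all $n\ge d$. For general mixed graphs, we know of no
comparable result in the range $d\le n\ll k$ that Theorem~\ref{thm:dfkp}
opens up.

In this range one needs a loss that does not saturate. We use the R\'enyi
divergence of order $1/2$ between two centered normal distributions,
\[
  \rho(\Sigma,\Sigma')=\log\det\frac{\Sigma+\Sigma'}2
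  -\frac12\log\det(\Sigma\Sigma').
\]
It is additive over independent blocks of variables, and it dominates the
squared total variation distance. We will use the following properties.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] The function $\rho$ is invariant under joint congruence and
joint inversion of its arguments. If $\Sigma'/4\preceq\Sigma\preceq4\Sigma'$,
then $\rho(\Sigma,\Sigma')\asymp\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_\HS^2$.
\item[(b)] For positive definite $K$, we have $\rho((I+K)/2,I)\le\rho(K,I)$.
\item[(c)] The function $\sqrt\rho$ is a metric.
\end{enumerate}
\end{lemma}
\begin{proof}
The divergence is the sum of $\phi(x)=\log\{(1+x)/(2\sqrt x)\}$ over the
eigenvalues of $\Sigma'^{-1}\Sigma$. We have $\phi(x)=\phi(1/x)$, and
$\phi(x)\asymp(x-1)^2$ on $[1/4,4]$. Moreover, $\phi$ decreases on
$(0,1]$ and increases on $[1,\infty)$. This gives (a) and (b). Part (c)
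is the main theorem of Sra (2016).
\end{proof}

\subsection*{Main result}

Each part of our main result strengthens the boundedness in
Theorem~\ref{thm:dfkp}, without asking for a single additional
observation.

\begin{theorem}\label{thm:main}
Let $\G$ be any mixed graph, and let $\Sigma_0$ be any positive definite
matrix.
\begin{enumerate}
\item[(a)] For $\theta>0$, we have $\E\,e^{\theta W_n/2}<\infty$ if and
only if $(1-\theta)n>d-1$.
\item[(b)] If $n\ge d$, then
\[
  \E W_n\;\le\;
  \E\sup_{\Sigma\in\PD(\G)}n\{\ell(\Sigma)-\ell(\Sigma_0)+\rho(\Sigma,\Sigma_0)\}
  \;\lesssim\;k\log\frac{2cn}{n-d+1}.
\]
\end{enumerate}
\end{theorem}

Both $c$ and $n/(n-d+1)$ are at most $d$. Hence, the bound in (b) is
$O(k\log2d)$ for all $n\ge d$. It is $O(k\log 2c)$ for $n\ge2d$, which is
$O(p+|D|)$ for a digraph. The term $\rho$ in (b) yields a risk bound.
Write $\KL(\Sigma_0\,\|\,\Sigma)$ for the Kullback--Leibler divergence of
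the corresponding normal distributions.

\begin{corollary}\label{cor:mle}
If $n\ge d$, then $\ell$ a.s.\ attains its supremum on the closure of
$\PD(\G)$ in the positive definite cone. Every measurable choice
$\hat\Sigma$ of a maximizer satisfies
\[
  \E\rho(\hat\Sigma,\Sigma_0)\le
  2\inf_{\Sigma\in\PD(\G)}\KL(\Sigma_0\,\|\,\Sigma)
  +O\Big(\frac kn\log\frac{2cn}{n-d+1}\Big).
\]
\end{corollary}

These bounds are close to optimal for each individual graph. We show that
$\E W_n\gtrsim k$ when $\Sigma_0=I$. If $n$ is also at least the largest
out-degree, then no estimator has maximal risk of smaller order than
$k/n$. Furthermore, some graphs require the factor $\log\{2n/(n-d+1)\}$,
and others require a factor $\log\log c$ even as $n\to\infty$.

\begin{example}
The cyclic digraphs in the simulations of Drton et al.\ (2019) have $d=4$
and $k=5p/2$. For all $p$, all $n\ge4$ and all $\Sigma_0$ in the model,
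we obtain $\E W_n\lesssim p$, and the risk per variable is $O(1/n)$. The
likelihood ratio has a finite moment of order $\theta>0$ precisely when
$\theta<1-3/n$.
\end{example}

\begin{remark}
If the mean is unknown, then the unbiased sample covariance matrix is
distributed like $S_{0,n-1}$. All results apply to it with $n-1$ in place
of $n$.
\end{remark}

\subsection*{Outline}

Section~\ref{sec:decomp} factors the inverse covariance matrices of the
model, and Section~\ref{sec:moments} proves Theorem~\ref{thm:main}(a).
Section~\ref{sec:cover} contains the main step towards part (b). It is a
covering theorem that rests on the solution of the Kadison--Singer
problem. Section~\ref{sec:upper} completes the proofs of
Theorem~\ref{thm:main} and Corollary~\ref{cor:mle}. The lower bounds are
derived in Section~\ref{sec:lower}.

\section{Decomposition of the inverse covariance matrix}\label{sec:decomp}

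We standardize by setting
\[
  S=\Sigma_0^{-1/2}S_{0,n}\Sigma_0^{-1/2},\qquad
  K=\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2}.
\]
Then $S$ is the sample covariance matrix of $n$ standard normal vectors,
$\rho(\Sigma,\Sigma_0)=\rho(K,I)$, and $\ell(\Sigma)-\ell(\Sigma_0)$
equals
\[
  L(K):=\log\det K-\tr\{(K-I)S\}.
\]
For positive definite $M$, the variable $e^{nL(M)/2}$ is the density of a
sample from $\mathcal N(0,M^{-1})$ with respect to a standard normal
sample. So, for any measurable $g\ge0$,
\begin{equation}\label{eq:tilt}
  \E\big[e^{nL(M)/2}g(M^{1/2}SM^{1/2})\big]=\E\,g(S).
\end{equation}
Take $g=1$ and $M=I+H$, and use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. For
symmetric $H$ with $\|H\|\le1/2$, this gives
\begin{equation}\label{eq:mgf}
  \E\exp\Big[\frac n2\tr\{H(I-S)\}\Big]\le\exp\Big(\frac n2\|H\|_\HS^2\Big).
\end{equation}

Like Drton et al.\ (2019), we decompose the model along the sets $C_j$.
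Let $E_j$ be the image under $\Sigma_0^{1/2}$ of the coordinate subspace
indexed by $\Pa(C_j)$. Let $\mathcal E$ be the space of $p\times p$
matrices $F=(f_1,\dots,f_p)$ with $f_i\in E_j$ whenever $i\in C_j$. Then
\[
  \dim\mathcal E=\sum_j|C_j|\,|\Pa(C_j)|\le c\,(p+|D|)\le ck.
\]
We write $F_J$ for the submatrix formed by the columns in $J\subseteq V$.

\begin{lemma}\label{lem:factor}
There is a set $\F\subset\mathcal E$ with the following properties.
\begin{enumerate}
\item[(a)] The matrices $K$ that arise from $\PD(\G)$ are precisely the
matrices $FF^T$ with $F\in\F$.
\item[(b)] The set $\F$ lies in the image of a polynomial map
$\R^{k+p}\to\mathcal E$ of degree at most $c+1$.
\item[(c)] Multiplying a block $F_{C_j}$ by a positive number maps $\F$
to itself.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\Omega$ is block diagonal with blocks
$\Omega_j=\Omega_{C_j,C_j}$. For $i\le|C_j|$, let $u_i$ be the last
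column of the adjugate of the leading $i\times i$ submatrix of
$\Omega_j$, padded with zeros. Then $u_i\ne0$, and the first $i-1$
entries of $\Omega_ju_i$ vanish. Hence, $u_h^T\Omega_ju_i=0$ for $h<i$.
With $z_i=(u_i^T\Omega_ju_i)^{-1/2}$, the matrix $N_j$ with columns
$z_iu_i$ satisfies $N_jN_j^T=\Omega_j^{-1}$. Define
\[
  F_{C_j}=\Sigma_0^{1/2}(I-\Lambda)_{V,C_j}N_j,
\]
and let $\F$ collect the matrices so obtained. Now (a) follows
from~\eqref{eq:sigma}. For (b), treat the $k$ parameters and the $p$
numbers $z_i$ as free variables, and note that $u_i$ has degree
$i-1\le c-1$. For (c), rescale $\Omega_j$.
\end{proof}

From here on, $K$ stands for $FF^T$. We say that a family of positive
definite matrices has \emph{spread at most $\Gamma$} if
$R\preceq\Gamma R'$ for any two of its members $R$ and $R'$.

\section{Moments of the likelihood ratio}\label{sec:moments}

The number $d-1$ enters Theorem~\ref{thm:main}(a) as the dimension of a
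sphere, through the following lemma.

\begin{lemma}\label{lem:net}
Let $R$ be positive definite, let $E\subseteq\R^p$ be a subspace of
dimension at most $d$, and let $\beta>d-1$. There is a countable set
$\mathcal N\subset E$ such that
\[
  \sum_{g\in\mathcal N}\det(R+gg^T)^{-\beta/2}\le b\det(R)^{-\beta/2},
\]
with $b<\infty$ depending only on $d$ and $\beta$, and such that every
$f\in E$ has a $g\in\mathcal N$ for which $\{R+ff^T,R+gg^T\}$ has spread
at most $12$.
\end{lemma}
\begin{proof}
After a congruence, $R=I$. Let $\mathcal N$ consist of $0$ and, for each
integer $t\ge0$, a minimal $1$-net of the sphere of radius $2^t$ in $E$.
The size of this net is at most $2^{t(d-1)}$ times a constant that
depends on $d$. Each of its points contributes at most $2^{-t\beta}$, so
the series converges.

If $|f|<1$, take $g=0$. Otherwise, write $f=sf'$ with $1\le s<2$ and
$|f'|=2^t$, and take $g$ with $|f'-g|\le1$. From
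$f'f'^T\preceq2gg^T+2I$ and the same inequality with the roles exchanged,
$\{I+f'f'^T,I+gg^T\}$ has spread at most $3$. Passing from $f'$ to $f$
costs a factor of at most $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that $\beta=(1-\theta)n>d-1$, and put $\tau=(1-\theta)/\theta>0$.
Start from $R_0=\tau I$. For $i=1,\dots,p$, form all matrices
$R_i=R_{i-1}+gg^T$, where $g$ ranges over the set that
Lemma~\ref{lem:net} provides for $R_{i-1}$ and the space $E_j$ with
$i\in C_j$. The resulting countable family of matrices $R=R_p$ satisfies
$\sum_R\det(R)^{-\beta/2}<\infty$. By induction on the columns, every
$F\in\F$ has an $R$ with
\[
  R/\Gamma\preceq\tau I+K\preceq\Gamma R,\qquad\Gamma=12^p.
\]
Since $\theta(1+\tau)=1$, it follows that
\begin{align*}
  \theta L(K)&\le\theta\log\det(\Gamma R)-\tr\{(\theta R/\Gamma-I)S\}\\
  &=\theta\log\det(\Gamma R)-\log\det(\theta R/\Gamma)+L(\theta R/\Gamma).
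\end{align*}
Multiply by $n/2$, exponentiate, and bound the supremum over $F$ by the
sum over $R$. By~\eqref{eq:tilt}, $\E\,e^{\theta W_n/2}$ is at most a
finite multiple of $\sum_R\det(R)^{-\beta/2}$.

Conversely, suppose that $(1-\theta)n\le d-1$. By Theorem~\ref{thm:dfkp},
we may assume that $m=n-d+1\ge1$, and then $\theta n\ge m$. We use a
variant of the degenerating covariance matrices of Drton et al.\ (2019).
Choose $C=C_j$ such that $P=\Pa(C)$ has $d$ elements, and fix $r\in C$.
Let $\mathbf x_i\in\R^n$ hold the observations of the $i$th variable.
Condition on all $\mathbf x_i$ with $i\ne r$, and write
\[
  \mathbf x_r=-\sum_{i\in P\setminus\{r\}}q_i\mathbf x_i+\xi,
\]
with $\xi$ orthogonal to the $d-1$ vectors in the sum. These vectors are
a.s.\ linearly independent. So the coefficients $q_i$ and the residual
$\xi$ have a positive continuous conditional density on
$\R^{d-1}\times\R^m$. Consider the event that all these $q_i$ lie in
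$[1,2]$ and $0<|\xi|\le1$. Complete $q$ to a vector in $\R^p$ by setting
$q_r=1$ and $q_i=0$ outside $P$. Then $q^TS_{0,n}q=|\xi|^2/n$.

For each $i\in P\setminus C$, choose a child $h\in C$ and set
$\lambda_{ih}=-q_i/q_h$. Let all other entries of $\Lambda$ be zero. Then
$\det(I-\Lambda)=1$ and $(I-\Lambda)_{V,C}\,q_C=q$. Let $\mathcal L$ be
the Laplacian of the bidirected graph on $C$, and let
$Q=\operatorname{diag}(q_C)$. Take
\[
  \Omega_{C,C}=Q^{-1}(\mathcal L+|\xi|^2I)Q^{-1},
\]
and let $\Omega$ agree with the identity matrix elsewhere. This defines a
matrix $\Sigma\in\PD(\G)$. The kernel of $\mathcal L$ is spanned by the
all-ones vector because $C$ is connected. Therefore, both
$\det(\Sigma)/|\xi|^2$ and $\Sigma^{-1}-qq^T/(|C|\,|\xi|^2)$ stay bounded
on our event, as does $S_{0,n}$. Hence,
$\ell(\Sigma)-\ell(\Sigma_0)+\log|\xi|^2$ is bounded below, and
$e^{\theta W_n/2}$ is at least a positive multiple of
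$|\xi|^{-\theta n}$. As $\theta n\ge m$, this function is not integrable
at the origin of $\R^m$. The conditional expectation of
$e^{\theta W_n/2}$ is thus a.s.\ infinite.
\end{proof}

\section{Covering the model}\label{sec:cover}

The approximation in Section~\ref{sec:moments} loses a constant factor
for each column. For part (b) of Theorem~\ref{thm:main}, we need an
approximation whose total loss is a constant factor. For $T\ge1$, let
\[
  \F_T=\{F\in\F:\|F_{C_j}\|_\HS^2\le|C_j|\,T\text{ for all }j\}.
\]

\begin{theorem}\label{thm:cover}
The set $\F_T$ can be partitioned into $(2cT)^{O(k)}$ sets, on each of
which $I+K$ has spread at most $4$.
\end{theorem}

The columns of $F\in\F_T$ may be nearly parallel, so $\|K\|$ can be of
order $p$. A direct volume argument would therefore put a factor $p$ into
the base. We avoid it with the help of three lemmas. The Euclidean case
of the first follows an argument of Dudley (1978); see Zhang and Kileel
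(2023) for related bounds.

\begin{lemma}\label{lem:poly}
Let $\mathcal Y$ be the image of a polynomial map of degree at most
$\delta\ge1$ from $\R^q$ into a normed space of dimension $N$. Put $t=1$
if the norm is Euclidean, and $t=\max(1,N/q)$ otherwise. For
$0<\varepsilon\le1$, the intersection of $\mathcal Y$ with a ball of
radius $r$ can be partitioned into $(2\delta t/\varepsilon)^{O(q)}$ sets
of diameter at most $\varepsilon r$.
\end{lemma}
\begin{proof}
We may assume that the ball is the unit ball $\mathcal U$. First let the
norm be Euclidean. Take $\nu\ge2$ points of $\mathcal Y\cap\mathcal U$
with mutual distances above $\varepsilon/2$. For two of them, $y$ and
$y'$, the angle between $(y,1)$ and $(y',1)$ has sine at least
$|y-y'|/2$. An affine function with independent standard normal
coefficients thus has opposite signs at $y$ and $y'$ with probability at
least $\varepsilon/(4\pi)$. By a union bound, some
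$s=\max\{q,\lceil(8\pi/\varepsilon)\log\nu\rceil\}$ affine functions give
the $\nu$ points distinct sign vectors in $\{\pm1\}^s$.

By Warren (1968), $s\ge q$ polynomials of degree at most $\delta$ in $q$
variables realize at most $(4e\delta s/q)^q$ such sign vectors. So
$x=(\log\nu)/q$ satisfies $e^x\le4e\delta(1+8\pi x/\varepsilon)$, which
implies $x\lesssim\log(2\delta/\varepsilon)$. The balls of radius
$\varepsilon/2$ around a maximal set of such points give the partition.

For a general norm, we use the regular $M$-ellipsoid of Pisier (1989,
Chap.~7). It is a centered ellipsoid $\mathcal O$ such that, for every
$t\ge1$, the ball $\mathcal U$ is covered by $e^{O(N/t)}$ translates of
$t\mathcal O$, and $\mathcal O$ is covered by $e^{O(N/t)}$ translates of
$t\,\mathcal U$. For our $t$, both numbers are $e^{O(q)}$. Cover
$\mathcal U$ by translates of $t\mathcal O$. By the Euclidean case, the
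part of $\mathcal Y$ in each of them is covered by
$(2\delta t/\varepsilon)^{O(q)}$ translates of
$\frac{\varepsilon}{2t}\mathcal O$. Cover each of these by $e^{O(q)}$
translates of $\frac\varepsilon2\mathcal U$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $\mathcal H$ lie in the image of a polynomial map of degree at most
$\delta\ge1$ from $\R^q$ into an $N$-dimensional space of matrices with
$p$ rows, and put $t=\max(1,N/q)$. Let $\tau>0$. If $\tau I+HH^T$ has
spread at most $\Gamma$ on $\mathcal H$, then $\mathcal H$ can be
partitioned into $(2\delta t\Gamma)^{O(q)}$ sets on which the spread is
at most $4$.
\end{lemma}
\begin{proof}
Let $R$ be one of the matrices $\tau I+HH^T$. In the norm
$H\mapsto\|R^{-1/2}H\|$, the set $\mathcal H$ lies in a ball of radius
$\Gamma^{1/2}$. Use Lemma~\ref{lem:poly} to split it into sets of
diameter at most $\Gamma^{-1/2}$. For $H$ and $H'$ in the same set,
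$(H-H')(H-H')^T\preceq R/\Gamma\preceq\tau I+H'H'^T$. Hence,
\[
  \tau I+HH^T\preceq\tau I+2H'H'^T+2(H-H')(H-H')^T\preceq4(\tau I+H'H'^T).
  \qedhere
\]
\end{proof}

For $J\subseteq V$, write $K_J=F_JF_J^T$. Let
$w(J)=\sum_j|J\cap C_j|\dim E_j$ be the dimension of the space in which
$F_J$ varies. The next lemma discards half of this dimension. Repeated
halving of this kind has been used for sparsification by Nitzan et al.\
(2016) and by Friedland and Youssef (2019).

\begin{lemma}\label{lem:halve}
Let $F\in\mathcal E$ have $|f_i|^2\le\tau$ for all $i$. Every
$J\subseteq V$ has a subset $J'$ with $w(J')\le w(J)/2$ and
$\tau I+K_J\preceq201(\tau I+K_{J'})$.
\end{lemma}
\begin{proof}
Marcus et al.\ (2015, Cor.~1.5) prove the following. If
$\sum_iv_iv_i^T=I$ and $|v_i|^2\le\varepsilon$ for all $i$, then the
indices can be split into two classes such that the sum of $v_iv_i^T$
over either class has norm at most $(2^{-1/2}+\varepsilon^{1/2})^2$. The
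hypothesis $\sum_iv_iv_i^T\preceq I$ suffices, as one may add short
vectors.

Apply this to $v_i=(100\tau I+K_J)^{-1/2}f_i$, $i\in J$, with
$\varepsilon=1/100$. The bound is then less than $2/3$. Let $J'$ be a
class with $w(J')\le w(J)/2$. The bound for the other class reads
$K_J-K_{J'}\preceq\frac23(100\tau I+K_J)$, that is,
$K_J\preceq200\tau I+3K_{J'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put $\tau=cT$. For each $F\in\F_T$, iterate Lemma~\ref{lem:halve} to fix
a chain $V=J_0\supseteq J_1\supseteq\cdots$. With
$s_0=\lceil\log_2c\rceil$, we have
\[
  |J_s|\le w(J_s)\le2^{-s}ck\le2^{s_0-s}k.
\]
In particular, the chain reaches the empty set. There are at most $2^p$
choices of $J_{s_0}$, and at most $2^{|J_s|}$ choices of $J_{s+1}$ given
$J_s$. So at most $2^{p+2k}$ sequences $(J_s)_{s\ge s_0}$ occur.
Partition $\F_T$ according to this sequence, and consider one class.

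We refine the class by downward induction on $s\ge s_0$, so that
$\tau I+K_{J_s}$ has spread at most $4$ on each part. Nothing is required
when $J_s=\emptyset$. Suppose the property holds for $s+1$. By
Lemma~\ref{lem:halve} and $K_{J_{s+1}}\preceq K_{J_s}$, the spread of
$\tau I+K_{J_s}$ on each part is at most $804$. Apply
Lemma~\ref{lem:refine} to the matrices $F_{J_s}$, with a linear
parametrization and $q=N=w(J_s)$. This splits each part into
$e^{O(w(J_s))}$ sets with spread at most $4$. Since
$\sum_{s\ge s_0}w(J_s)\le2k$, we arrive at $s=s_0$ with $e^{O(k)}$ parts.

If $F$ and $F'$ lie in the same part, then
\[
  I+K\preceq201^{s_0}(\tau I+K_{J_{s_0}})
  \preceq4\cdot201^{s_0}\,\tau\,(I+F'F'^T).
\]
So $I+K$ has spread $(2cT)^{O(1)}$ on each part. Apply
Lemma~\ref{lem:refine} once more, now with the map from
Lemma~\ref{lem:factor}(b), for which $q\le2k$, $\delta=c+1$ and $t\le c$.
\end{proof}

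\section{Upper bound on the likelihood ratio statistic}\label{sec:upper}

We first treat the set $\F_T$, for which the sample size is irrelevant.
The threshold enters only when the restriction to $\F_T$ is removed.

\begin{theorem}\label{thm:exp}
For all $n\ge1$ and $T\ge1$,
\[
  \E\sup_{F\in\F_T}\exp\Big[\frac n4\{L(K)+\rho(K,I)\}\Big]\le(2cT)^{O(k)}.
\]
\end{theorem}

The proof requires the following form of the usual chaining bound.

\begin{lemma}\label{lem:chain}
Let $\kappa\ge1$ and $b>0$, and let $\mathcal D$ be a set of symmetric
matrices that contains $0$. Suppose that for each integer $t\ge0$ it can
be partitioned into at most $e^{\kappa t}$ sets of diameter at most
$2^{-t}/8$ in operator norm and at most $2^{-t}b$ in Hilbert--Schmidt
norm. Then
\[
  \E\sup_{\Delta\in\mathcal D}\exp\Big[\frac n2\tr\{\Delta(I-S)\}\Big]
  \le\exp(4\kappa+5nb^2).
\]
\end{lemma}
\begin{proof}
Pick a point in each part of the $t$th partition, and let $\pi_t(\Delta)$
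be the point picked in the part of $\Delta$, with $\pi_0=0$. For $t\ge1$,
the matrices $H=2^t\{\pi_t(\Delta)-\pi_{t-1}(\Delta)\}$ have
$\|H\|\le3/8$ and $\|H\|_\HS\le3b$. Together with $H=0$, there are at
most $e^{2\kappa t}$ of them. Let $Y_t\ge0$ be the maximum of
$\frac n2\tr\{H(I-S)\}$ over these matrices. By~\eqref{eq:mgf},
$\log\E\,e^{Y_t}\le2\kappa t+5nb^2$. The supremum in the claim is at most
$\exp(\sum_{t\ge1}2^{-t}Y_t)$. By H\"older's inequality and monotone
convergence, its expectation is at most
$\prod_{t\ge1}(\E\,e^{Y_t})^{2^{-t}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Write $M=(I+K)/2$. Direct calculation gives $L(K)+2\rho(K,I)=2L(M)$, so
\begin{equation}\label{eq:mid}
  \frac n4\{L(K)+\rho(K,I)\}=\frac n2L(M)-\frac n4\rho(K,I).
\end{equation}
Passing to $M$ is an analogue, for natural parameters, of the averaging
of densities in Birg\'e and Massart (1993).

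Fix one of the sets from Theorem~\ref{thm:cover} and an integer $s\ge1$.
Let $\mathcal A$ consist of its elements with $s-1\le n\rho(K,I)<s$. For
a reference point $F_0\in\mathcal A$, put $M_0=(I+F_0F_0^T)/2$ and
\[
  \Delta(F)=M_0^{-1/2}MM_0^{-1/2}-I.
\]
We claim that, for $0<\varepsilon\le1$, the set $\mathcal A$ can be
partitioned into $(2c/\varepsilon)^{O(k)}$ sets whose images under
$\Delta$ have diameter at most $\varepsilon$ in operator norm and at most
$\varepsilon\sqrt{s/n}$ in Hilbert--Schmidt norm.

For the operator norm, $FF^T\preceq2M\preceq8M_0$ shows that
$\|M_0^{-1/2}F\|\le\sqrt8$ on $\mathcal A$. Hence,
\[
  \|\Delta(F)-\Delta(F')\|\le\sqrt8\,\|M_0^{-1/2}(F-F')\|,
\]
and we apply Lemma~\ref{lem:poly} to $F$, in the norm $\|M_0^{-1/2}F\|$
on $\mathcal E$. For the Hilbert--Schmidt norm, the three parts of
Lemma~\ref{lem:rho} give
\[
  \|\Delta(F)\|_\HS^2\lesssim\rho(M,M_0)\le2\rho(M,I)+2\rho(M_0,I)\le4s/n.
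\]
Here we apply the Euclidean case of Lemma~\ref{lem:poly} to $\Delta(F)$,
which has a parametrization of degree at most $2c+2$. The common
refinement of the two partitions proves the claim.

Use the claim with $\varepsilon=1/32$, and let $\mathcal B$ be one of the
$(2c)^{O(k)}$ resulting sets. Now move the reference point $F_0$ into
$\mathcal B$. Since $M$ has spread at most $4$, this multiplies diameters
by at most $4$. Thus $\mathcal D=\Delta(\mathcal B)$ contains $0$ and
satisfies the hypothesis of Lemma~\ref{lem:chain} for $t=0$, with
$b=\sqrt{s/n}/8$. The claim for the new reference point gives the
hypothesis for all $t\ge1$, with $\kappa=O(k\log2c)$.

Since $\log\det(I+\Delta)\le\tr\Delta$, we have
\[
  L(M)\le L(M_0)+\tr\{\Delta(F)(I-M_0^{1/2}SM_0^{1/2})\}.
\]
By~\eqref{eq:mid}, \eqref{eq:tilt} and Lemma~\ref{lem:chain},
\[
  \E\sup_{F\in\mathcal B}\exp\Big[\frac n4\{L(K)+\rho(K,I)\}\Big]
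  \le\exp\Big(4\kappa+\frac{5s}{64}-\frac{s-1}4\Big).
\]
The right-hand side decays geometrically in $s$. Sum over $\mathcal B$,
over $s$, and over the sets from Theorem~\ref{thm:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The first inequality holds because $\rho\ge0$. For the second, put
$m=n-d+1$ and $T=\frac32e^2(n/m)^4$. Let $\mu_j$ be the minimum of
$x^TSx$ over the unit vectors in $E_j$, and put $a_j=2T\mu_j/3$.

Given $F\in\F$, let $u_j=\max\{1,\|F_{C_j}\|_\HS^2/(|C_j|T)\}$. Dividing
each block $F_{C_j}$ by $\sqrt{u_j}$ produces a matrix $\tilde F\in\F_T$,
by Lemma~\ref{lem:factor}(c). The matrix $\tilde K=\tilde F\tilde F^T$
satisfies $\tilde K\preceq K$ and
\[
  \log\frac{\det K}{\det\tilde K}=\sum_j|C_j|\log u_j,\qquad
  \tr\{(K-\tilde K)S\}\ge\sum_j|C_j|(u_j-1)T\mu_j.
\]
Write
\[
  \Psi(K):=L(K)+\rho(K,I)
  =\tfrac32\log\det K+\log\det\frac{I+K^{-1}}2-\tr\{(K-I)S\}.
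\]
The middle term is decreasing in $K$. Therefore,
\begin{equation}\label{eq:trunc}
  \Psi(K)-\Psi(\tilde K)
  \le\frac32\sum_j|C_j|\{\log u_j-a_j(u_j-1)\}
  \le\frac32\sum_j|C_j|\log^+\frac1{a_j},
\end{equation}
where the last step maximizes over $u_j\ge1$.

The smallest eigenvalue $\mu$ of the sample covariance matrix of $n\ge d$
standard normal vectors in $\R^d$ satisfies
\[
  \Prob(\mu\le y)\le(en\sqrt y/m)^m,\qquad y>0.
\]
For $d\ge2$, Chen and Dongarra (2005, proof of Lemma~4.1) obtain the
stronger bound $(n\sqrt y)^m/m!$. For $d=1$, use the Chernoff bound
$(ey)^{n/2}$. Each $E_j$ lies in a subspace of dimension $d$, so the
inequality applies to $\mu_j$. With our choice of $T$, it gives
$\Prob(a_j\le e^{-x})\le(m/n)^me^{-mx/2}$. Integration over $x\ge0$
yields $\E\log^+(1/a_j)\le2/n$. By~\eqref{eq:trunc}, Jensen's inequality
and Theorem~\ref{thm:exp},
\[
  \E\sup_{F\in\F}n\Psi(K)\le\E\sup_{F\in\F_T}n\Psi(K)+3p
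  \lesssim k\log(2cT)\lesssim k\log\frac{2cn}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
Almost surely, $\mu_*=\min_j\mu_j>0$. On the model, and hence on its
closure, $\tr(KS)\ge\mu_*\tr K$. So $L(K)$ is at most
$\log\det K-\mu_*\tr K+\tr S$, a function with compact superlevel sets in
the positive definite cone. The supremum is therefore attained on the
closure. For any fixed $\Sigma\in\PD(\G)$, continuity and
$\ell(\hat\Sigma)\ge\ell(\Sigma)$ give
\[
  \rho(\hat\Sigma,\Sigma_0)\le\sup_{F\in\F}\Psi(K)+\ell(\Sigma_0)-\ell(\Sigma).
\]
The last difference has expectation $2\KL(\Sigma_0\,\|\,\Sigma)$.
\end{proof}

\section{Lower bounds from submodels}\label{sec:lower}

We now examine how far the upper bounds could be lowered. The first
result uses submodels given by acyclic digraphs and by bidirected graphs.
For the inequalities of Fano, Le Cam and Sudakov, see Wainwright (2019).

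\begin{theorem}\label{thm:lower}
Let $\G$ be a mixed graph, and let $n\ge d$.
\begin{enumerate}
\item[(a)] If $\Sigma_0=I$, then $\E W_n\gtrsim k$.
\item[(b)] If $\Sigma_0=I$ and $\G$ is the digraph on $d$ nodes with
edges $i\to d$ for $i<d$, then $\E W_n\gtrsim k\log\{2n/(n-d+1)\}$.
\item[(c)] If no node has more than $n$ children, then every positive
definite estimator $\tilde\Sigma$ has
$\sup_{\Sigma_0\in\PD(\G)}\E\rho(\tilde\Sigma,\Sigma_0)\gtrsim k/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) and (b). Consider an acyclic digraph $(V,D',\emptyset)$ with
$D'\subseteq D$. Regressing node $i$ on its parents leaves a residual sum
of squares that is $\chi^2_{\nu_i}$ distributed, where $n-\nu_i$ is the
number of parents. The standard bound for the digamma function gives
$\E\log\chi^2_\nu\le\log\nu-1/\nu$. Hence,
\[
  \E W_n\ge\sum_in\,\E\log\frac n{\chi^2_{\nu_i}}
  \ge p+\sum_in\log\frac n{\nu_i}\ge p+|D'|.
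\]
The second inequality proves (b), where $k=2d-1\le2n$. In general, we can
achieve $|D'|\ge|D|/2$ by keeping either all increasing or all decreasing
edges.

For (a), it remains to show that $\E W_n\gtrsim|B|$. The statistic for
$(V,\emptyset,B)$ is a sum over components. So assume that $\G$ is
bidirected and connected, whence $p\le n$. Let $H$ agree with $S$ on the
edges and be zero elsewhere. For a unit vector $x$, both $x^THx$ and
$x^T(S-I)x$ have the form $\tr\{\Delta(S-I)\}$ with $\|\Delta\|_\HS\le1$.
By~\eqref{eq:mgf}, each exceeds $u$ in absolute value with probability at
most $2e^{n/8-nu/4}$. Take a union bound over a $1/4$-net of the sphere
with at most $9^n$ points. It gives an absolute constant $a$ such that
$\|H\|,\|S\|\le a$ with probability at least $35/36$.

On this event, put $\eta=1/(4a)$. Then $I+\eta H\in\PD(\G)$, and
$\log\det(I+\eta H)\le\eta\tr H=0$. Moreover,
$(I+\eta H)^{-1}\preceq I-\eta H+2\eta^2H^2$. Thus
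\[
  \ell(I+\eta H)-\ell(I)\ge\eta\tr(HS)-2\eta^2\tr(H^2S)
  \ge\frac\eta2\|H\|_\HS^2.
\]
An off-diagonal entry of $S$ has second moment $1/n$ and fourth moment at
most $9/n^2$. So $\E\|H\|_\HS^2=2|B|/n$ and
$(\E\|H\|_\HS^4)^{1/2}\le6|B|/n$. By the Cauchy--Schwarz inequality, the
complement of the event contributes at most $|B|/n$ to $\E\|H\|_\HS^2$.
Since $W_n\ge0$, we obtain $\E W_n\ge\eta|B|/2$.

(c) We define two subfamilies of the model. Each is indexed by the
matrices $\sigma$ that carry $N$ free signs in prescribed positions and
zeros elsewhere. Let $\eta>0$ be a sufficiently small absolute constant.

In the first family, $\sigma$ is symmetric with signs on the diagonal and
on $B$. So $N=p+|B|$, and we put $\Sigma_\sigma=I+\eta\sigma/\sqrt n$.
Call $\sigma$ good if $\|\sigma\|\le a\sqrt n$. For a large absolute
constant $a$, Hoeffding's inequality and a net show that each block
$\sigma_{C_j,C_j}$ of a random $\sigma$ obeys this bound with probability
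at least $0.99$. The blocks are independent, so at least a fraction
$0.99^N$ of all $\sigma$ is good. For these, $\Sigma_\sigma$ has its
eigenvalues in $[1/2,3/2]$.

For the second family, split $V$ into $V_1$ and $V_2$ so that
$N\ge|D|/4$ edges point from $V_1$ to $V_2$; a random split achieves this
on average. Let $\sigma$ carry signs on these edges, and define
$\Sigma_\sigma$ by $\Lambda=\eta\sigma/\sqrt n$ and $\Omega=I$. All
in-degrees and out-degrees are at most $n$, so
$\E\tr\{(\sigma^T\sigma)^2\}\le2Nn$ for random signs. Call $\sigma$ good
if $\tr\{(\sigma^T\sigma)^2\}\le200Nn$, which holds for a fraction of at
least $0.99$. With $U=\eta(\sigma-\sigma')/(2\sqrt n)$, a Schur
complement gives
\[
  \rho(\Sigma_\sigma,\Sigma_{\sigma'})=\log\det(I+U^TU)
  \ge\|U\|_\HS^2-\tfrac12\tr\{(U^TU)^2\}.
\]
For good $\sigma$ and $\sigma'$, the subtracted term is at most
$100\eta^4N/n$, by the triangle inequality for the Schatten $4$-norm.

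In both families, a good $\sigma$ has
$\KL(\Sigma_\sigma\,\|\,I)\lesssim\eta^2N/n$. Two good matrices that
differ in at least $N/4$ signs have
$\rho(\Sigma_\sigma,\Sigma_{\sigma'})\gtrsim\eta^2N/n$; in the first
family this follows from Lemma~\ref{lem:rho}(a). A Hamming ball of radius
$N/4$ holds at most a fraction $e^{-N/8}$ of all sign patterns. We can
thus choose at least $0.99^Ne^{N/8}\ge e^{N/9}$ good matrices that are
pairwise this far apart. If $N\ge25$ and $\eta$ is small, then Fano's
inequality shows that every rule for identifying $\sigma$ has average
error probability at least $1/2$. Since $\sqrt\rho$ is a metric, the
maximal risk is $\gtrsim N/n$.

One of the two families has $N\ge k/5$, which settles the case $k\ge125$.
For $k<125$, apply Le Cam's two-point bound to $I$ and
$\operatorname{diag}(1+\eta/\sqrt n,1,\dots,1)$.
\end{proof}

One might expect that $\E W_n\lesssim k$ for all mixed graphs once $n$ is
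large. This is false, so some dependence on $c$ in
Theorem~\ref{thm:main}(b) is unavoidable.

\begin{theorem}\label{thm:loglog}
There are acyclic mixed graphs with uniformly bounded degrees and
arbitrarily large $p$ such that, for $\Sigma_0=I$,
\[
  \liminf_{n\to\infty}\E W_n\gtrsim k\log\log p\ge k\log\log c.
\]
\end{theorem}
\begin{proof}
Let $h$ be large. The graph has layers $t=0,\dots,h$, each with two nodes
for every word in $\{\pm1\}^h$. For $y,y'\in\{\pm1\}$ and
$v\in\{\pm1\}^{h-1}$, draw directed edges from both nodes of $(y,v)$ in
layer $t-1$ to both nodes of $(v,y')$ in layer $t$. Join two nodes
$i\ne i'$ by a bidirected edge if $\Pa(\{i\})$ and $\Pa(\{i'\})$
intersect. The degrees are bounded, and $k\asymp p\asymp h2^h$.

We first find a regression model in the closure of $\PD(\G)$. Let
$\Lambda_t$ be any matrix of weights on the edges into layer $t$, and put
$U=\Lambda_1\cdots\Lambda_h$. For $\delta>0$, let $\Lambda$ have the
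blocks
$\delta^2\Lambda_1,\Lambda_2,\dots,\Lambda_{h-1},\delta^{-1}\Lambda_h$.
Our bidirected edges allow the choice
$\Omega=(I-\Lambda)^T(I-\Lambda)+\delta^{-2}\Pi$, where $\Pi$ is the
coordinate projection onto layer $0$. Then $\Sigma=I+Z^TZ$, where
\[
  Z=(\delta^{-1}I,\ \delta\Lambda_1,\ \dots,\
  \delta\Lambda_1\cdots\Lambda_{h-1},\ U).
\]
The model is invariant under rescaling of variables. Multiply those in
layer $0$ by $\delta$, and let $\delta\to0$. In the limit, the variables
in layers $0,\dots,h-1$ are independent and standard normal, and layer
$h$ equals $U^T$ times layer $0$ plus independent standard normal noise.
Writing $S^{00}$ and $S^{0h}$ for the corresponding blocks of $S$, we
conclude that, for every such $U$,
\begin{equation}\label{eq:reg}
  W_n\ge2n\tr(U^TS^{0h})-n\tr(U^TS^{00}U).
\end{equation}

Next, we construct many well separated matrices $U$. Choose $N=h2^{h-1}$
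angles $\alpha_t(v)$. Let the $2\times2$ block of $\Lambda_t$ from
$(y,v)$ to $(v,y')$ be the rotation by $yy'\alpha_t(v)$. Exactly one
sequence of words leads from $(y_1,\dots,y_h)$ in layer $0$ to
$(y_{h+1},\dots,y_{2h})$ in layer $h$. The corresponding block of $U$ is
the rotation by
\[
  \Phi_\alpha(y)=\sum_{t=1}^hy_ty_{t+h}\,\alpha_t(y_{t+1},\dots,y_{t+h-1}).
\]
Let $U_\alpha=U/\|U\|_\HS$. For uniformly random $y$, we have
$\tr(U_\alpha^TU_{\alpha'})=\E\cos\Phi_\beta(y)$, where
$\beta=\alpha-\alpha'$.

Restrict the angles to the integer multiples of $\arcsin(h^{-1/2})$ in
$[0,\pi/4]$. There are $Q\ge\sqrt h/2$ of these. A greedy choice yields a
set $\mathcal C$ of at least $Q^N/(2^NQ^{N/2})$ vectors $\alpha$, any two
of which differ in at least $N/2$ coordinates. Thus
$\log|\mathcal C|\gtrsim k\log h$. We claim that
$\tr(U_\alpha^TU_{\alpha'})\le\sqrt3/2$ for distinct
$\alpha,\alpha'\in\mathcal C$.

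Define functions on $\{\pm1\}^h$ by $g_0=1$ and
\[
  g_t(v,y')=\frac12\sum_{y=\pm1}g_{t-1}(y,v)\,e^{\mathrm i\,yy'\beta_t(v)}.
\]
Then $|g_t|\le1$ and $\E g_h=\E\,e^{\mathrm i\Phi_\beta}$. Fix $v$, and
write $g_\pm=g_{t-1}(\pm1,v)$. Since $\cos2\beta_t(v)\ge0$, the average
of $|g_t(v,y')|^2$ over $y'$ is
\[
  \frac{|g_+|^2+|g_-|^2+2\operatorname{Re}(g_+\bar g_-)\cos2\beta_t(v)}4
  \le\frac{|g_+|^2+|g_-|^2}2\cos^2\beta_t(v).
\]
In particular, $\E|g_t|^2$ is nonincreasing in $t$. Suppose that
$\E|g_h|^2>3/4$, so that $\E|g_t|^2>3/4$ for all $t$. A nonzero angle
$\beta_t(v)$ has $\sin^2\beta_t(v)\ge1/h$. Hence,
\[
  1-\E|g_h|^2\ge\frac1h\sum_{t=1}^h\E\big[|g_{t-1}|^2\,1\{\beta_t\ne0\}\big]
  \ge\frac1h\sum_{t=1}^h\Big\{\Prob(\beta_t\ne0)-\frac14\Big\}\ge\frac14.
\]
This is a contradiction. So $|\E g_h|\le\sqrt3/2$, which proves the
claim.

Finally, let $Y$ be a matrix of independent standard normal entries, and
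put $s=\E\max_{\alpha\in\mathcal C}\tr(U_\alpha^TY)$. Sudakov's
minoration gives $s^2\gtrsim\log|\mathcal C|$. Insert
$U=sU_\alpha/\sqrt n$ in~\eqref{eq:reg} and maximize over $\alpha$. As
$n\to\infty$, the right-hand side converges in distribution to
$2s\max_\alpha\tr(U_\alpha^TY)-s^2$, which has mean $s^2$. Since
$W_n\ge0$, Fatou's lemma yields
$\liminf\E W_n\ge s^2\gtrsim k\log h\asymp k\log\log p$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} shows that the threshold $d$ governs more than
boundedness. It determines exactly which moments the likelihood ratio
has, and from $n=d$ on the likelihood ratio statistic and the estimation
error are controlled by the number of parameters. For a digraph of
bounded degree, maximum likelihood is minimax rate optimal at every
sample size at which the likelihood is bounded. This holds for any number
of variables and any arrangement of feedback loops.

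Several questions remain open. The worst-case dependence on $c$ lies
between $\log\log c$ and $\log c$, and we have not determined it. Our
proof of Theorem~\ref{thm:main}(a) gives no useful value for the finite
moments. For $n\ll k$, Corollary~\ref{cor:mle} does not bound the risk in
the stronger Kullback--Leibler loss. Finally, our estimator lies in the
closure of the model. We do not address the question of Drton et al.\
(2019) of when the maximum is attained in $\PD(\G)$ itself.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bhattacharyya, A., Choo, D., Gajjala, R., Gayen, S. and Wang, Y. (2022).
Learning sparse fixed-structure Gaussian Bayesian networks.
\emph{Proc.\ AISTATS}. arXiv:2107.10450.

Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum
contrast estimators. \emph{Probab.\ Theory Related Fields} 97, 113--150.

Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks
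phenomenon. \emph{Probab.\ Theory Related Fields} 150, 405--433.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern
asymptotics for log-likelihood ratios in logistic regression.
arXiv:2608.02507.

Chen, Z. and Dongarra, J.~J. (2005). Condition numbers of Gaussian random
matrices. \emph{SIAM J.\ Matrix Anal.\ Appl.} 27, 603--620.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning
rates of normal and Ising undirected graphical models.
\emph{Electron.\ J.\ Stat.} 14, 2338--2361.

Drton, M. (2009). Likelihood ratio tests and singularities.
\emph{Ann.\ Statist.} 37, 979--1012.

Drton, M., Fox, C., K\"aufl, A. and Pouliot, G. (2019). The maximum
likelihood threshold of a path diagram. \emph{Ann.\ Statist.} 47,
1536--1553. arXiv:1805.05485.

Dudley, R.~M. (1978). Central limit theorems for empirical measures.
\emph{Ann.\ Probab.} 6, 899--929.

Friedland, O. and Youssef, P. (2019). Approximating matrices and convex
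bodies. \emph{Int.\ Math.\ Res.\ Not.} arXiv:1605.03861.

H\"utter, J.-C. and Rigollet, P. (2020). Estimation rates for sparse
linear cyclic causal models. \emph{Proc.\ UAI}. arXiv:1906.03371.

Marcus, A.~W., Spielman, D.~A. and Srivastava, N. (2015). Interlacing
families II: Mixed characteristic polynomials and the Kadison--Singer
problem. \emph{Ann.\ of Math.} 182, 327--350.

Nitzan, S., Olevskii, A. and Ulanovskii, A. (2016). Exponential frames on
unbounded sets. \emph{Proc.\ Amer.\ Math.\ Soc.} 144, 109--118.

Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space
Geometry}. Cambridge Univ.\ Press.

Sra, S. (2016). Positive definite matrices and the S-divergence.
\emph{Proc.\ Amer.\ Math.\ Soc.} 144, 2787--2797.

Wainwright, M.~J. (2019). \emph{High-Dimensional Statistics}. Cambridge
Univ.\ Press.

Warren, H.~E. (1968). Lower bounds for approximation by nonlinear
manifolds. \emph{Trans.\ Amer.\ Math.\ Soc.} 133, 167--178.

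Wilks, S.~S. (1938). The large-sample distribution of the likelihood
ratio for testing composite hypotheses. \emph{Ann.\ Math.\ Statist.} 9,
60--62.

Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs. \emph{Ann.\ Statist.} 23,
339--362.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic
varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

\endgroup
\end{document}
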